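\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gap}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multidimensional Scaling: The Cost of Integer Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metric multidimensional scaling, known in graph drawing as the Kamada-Kawai method, measures a layout by its stress, the total squared relative error of its distances. We ask how small the stress of a large graph of diameter $D$ can be, and how much each added dimension helps. The known lower bound for $n$ vertices in $\R^r$, due to Demaine, Hesterberg, Koehler, Lynch, and Urschel, has order $n^2/D^r$. We show that the true exponent is $2$ in every fixed dimension $r\ge2$. The least stress is $\Theta(n^2\log D/D^2)$ in the plane, $\Theta(n^2/D^2)$ in dimensions three to five, and $n^2/D^{2+o(1)}$ in all higher dimensions. The obstruction is that graph distances are integers. Our main tool is a geometric theorem, valid in any ambient dimension: the distances of a distribution that is more than one-dimensional cannot concentrate polynomially close to the integers.
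\end{abstract}

\maketitle

\section{Introduction}

How accurately can a picture show the distances of a large graph, if we may choose the graph as well as the picture? The usual measure of accuracy comes from metric multidimensional scaling (MDS) \cite{Kruskal}, in the form given by Kamada and Kawai \cite{KK}. Let $G$ be a connected unweighted graph on $[n]$ with shortest path distance $d$. A layout $\vx=(\vx_1,\ldots,\vx_n)$ of $G$ in $\R^r$ has \emph{stress}
\begin{equation}\label{eq:kk}
E(\vx)=\sum_{i<j}\left(\frac{\|\vx_i-\vx_j\|}{d(i,j)}-1\right)^2 .
\end{equation}
This is the energy stored in a system of springs, one for each pair, with rest length $d(i,j)$ and stiffness $d(i,j)^{-2}$.

A path can be drawn without stress, but a graph with many vertices and small diameter cannot. Demaine, Hesterberg, Koehler, Lynch, and Urschel \cite[Lemma 4]{DHKLU} proved that, for diameter $D$ and $n\ge2(10D)^r$, every layout has
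\begin{equation}\label{eq:old}
E(\vx)\ge\frac{n^2}{81(10D)^r}.
\end{equation}
This is the estimate that turns their additive approximation algorithm into a multiplicative one. It comes from crowding: many pairs of vertices must land closer together than one edge length. They showed that the order is correct for $r=1$. They expected it to be incorrect for $r>1$, but did not propose a replacement.

Crowding eases by a factor of $D$ with each new dimension, so \eqref{eq:old} leaves room for graphs that can be drawn better and better as $r$ grows. In this paper, we ask whether such graphs exist.

\subsection{Our Results}
Let $E_r(n,D)$ be the least stress of a layout in $\R^r$ of any $n$-vertex graph of diameter at most $D$. By \cite{DHKLU}, $E_1(n,D)=\Theta(n^2/D)$ when $n/D$ is large. We find that the second dimension gains almost a factor of $D$, the third gains a logarithm, and no further dimension changes the exponent.

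\begin{theorem}\label{thm:main}
Fix $r\ge2$. As $D\to\infty$, uniformly over $n\ge D^6$,
\[
E_r(n,D)=
\begin{cases}
\Theta\big(n^2\log D/D^2\big), & r=2,\\[2pt]
\Theta\big(n^2/D^2\big), & r=3,4,5,\\[2pt]
n^2/D^{2+o(1)}, & r\ge6.
\end{cases}
\]
For every fixed $r$ and $\gamma>0$, the lower bound $E_r(n,D)\ge n^2/D^{2+o(1)}$ already holds when $n\ge D^{1+\gamma}$.
\end{theorem}

The path shows that $\gamma$ cannot be zero. Behind Theorem~\ref{thm:main} are inequalities for individual graphs, in which the diameter does not appear. The first compares the stress with the total stiffness of the springs.

\begin{theorem}\label{thm:five}
Every layout of a connected $n$-vertex graph in dimension $r\le5$ satisfies
\[
\sum_{i<j}\frac1{d(i,j)^2}\le200\,E(\vx)+40\,n .
\]
\end{theorem}

Thus, once the total stiffness reaches $80n$, the root mean square error of the springs, weighted by stiffness, is at least $1/20$ of an edge length. Nearly the same holds in every fixed dimension.

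\begin{theorem}\label{thm:all}
For all $r\ge1$ and $\epsilon>0$ there is a constant $C$ such that every layout of a connected $n$-vertex graph in $\R^r$ satisfies
\[
\sum_{i<j}\frac1{d(i,j)^{2+\epsilon}}\le C\big(E(\vx)+n\big).
\]
Moreover, for every $L\ge1$, at most $CL^{1+\epsilon}\big(n+L\,E(\vx)\big)$ pairs have $d(i,j)\le L$.
\end{theorem}

The only property of $d$ used in these bounds is that its values are positive integers. Write $\gap{t}$ for the distance from $t\ge0$ to the nearest \emph{positive} integer. Theorem~\ref{thm:all} follows from a statement about arbitrary points, which is our main technical result.

\begin{theorem}\label{thm:geo}
For all $r\ge1$ and $\epsilon>0$ there is a constant $c>0$ such that any points $\vx_1,\ldots,\vx_n$ in a cube of side $L\ge1$ in $\R^r$, not necessarily distinct, satisfy
\[
n+2\sum_{i<j}\frac{\gap{\|\vx_i-\vx_j\|}^2}{1+\|\vx_i-\vx_j\|}\ge c\,\frac{n^2}{L^{1+\epsilon}} .
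\]
\end{theorem}

Consecutive integers on a line show that the exponent $1$ is best possible. Our proof does not give explicit constants in Theorems~\ref{thm:all} and~\ref{thm:geo}.

\subsection{Related Work}
\subsubsection{Multidimensional scaling.}
Work following \cite{DHKLU} has concentrated on algorithms. Bakshi, Cohen-Addad, Hopkins, Jayaram, and Lattanzi \cite{BCHJL} reduced the dependence of the running time on the aspect ratio, with a weaker approximation guarantee. Anderson, Bakshi, and Hopkins \cite{ABH} gave an additive scheme for the unweighted squared error. We know of no earlier improvement of \eqref{eq:old}. Graphs whose distances imitate the plane have been studied mainly under sparsity constraints \cite{PPS,Cai}. We have no such constraint, and our examples are ordinary unit ball graphs.

\subsubsection{Integer distances.}
Anning and Erd\H{o}s \cite{AE} proved that an infinite planar set with integer distances is collinear. Quantitative versions are due to Solymosi \cite{Solymosi} and to Greenfeld, Iliopoulou, and Peluse \cite{GIP}; see Eppstein \cite{Eppstein} for higher dimensions. Iosevich and Rudnev \cite{IR} proved a version in which the errors decay with the distance (see also \cite{IM}). These results constrain every pair of points, whereas a bound on the stress controls only an average.

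Konyagin \cite{Konyagin} used the Fourier transform of the circle to bound planar sets whose distances \emph{avoid} the integers. Goenka and Moore \cite{GM} extended his method to $\R^r$, with exponents between $(r-1)/2$ and $r/2$. Our proof of Theorem~\ref{thm:five} rests on the same positivity principle. Theorem~\ref{thm:geo}, whose exponent does not grow with $r$, needs a different argument.

\subsubsection{Other related work.}
The proof of Theorem~\ref{thm:geo} follows a classical pattern of transcendence theory, in which an auxiliary function is found by the pigeonhole principle and its smallness is then extrapolated \cite{Waldschmidt}. The use of Taylor expansion to force relations among integers on a small box is familiar from Bombieri and Pila \cite{BP}, and distances to many reference points are used in \cite{GIP}. To control extrapolation on irregular sets, we measure a set by the volume of the unit ball of its supremum norm on polynomials. This quantity is borrowed from pluripotential theory \cite{BB}.

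\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $t_{ij}=\|\vx_i-\vx_j\|$, and $E_{ij}$ for the term of \eqref{eq:kk} belonging to the pair $i,j$. Cubes are axis-parallel. Implied constants may depend on $r$ and $\epsilon$. The function $\gap{\cdot}$ is $1$-Lipschitz, takes values in $[0,1]$, and has $\gap0=1$.

\section{Graphs with Small Stress}

In this section, we prove the upper bounds of Theorem~\ref{thm:main}. Since $E_r(n,D)$ is non-increasing in $r$, it is enough to treat two and three dimensions.

\begin{lemma}\label{lm:upper}
Let $r\in\{2,3\}$, let $D\ge4$ be an integer, and let $n\ge D^{2r}$. Then $E_r(n,D)$ is $O(n^2\log D/D^2)$ for $r=2$ and $O(n^2/D^2)$ for $r=3$.
\end{lemma}

\begin{proof}
Put $h=1/(4D)$, and spread $n$ vertices as evenly as possible over the sites of the grid $\{0,h,\ldots,(D^2-1)h\}^r$. Each site receives between $1$ and $2n/D^{2r}$ vertices. Join two vertices when $t_{ij}\le1$. We claim that
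\[
\max(1,t_{ij})\le d(i,j)\le t_{ij}+2\qquad(i\ne j).
\]
The first inequality is clear, as is the second when $t_{ij}=0$. Otherwise, cut the segment from $\vx_i$ to $\vx_j$ into $\lceil t_{ij}/(1-2h)\rceil$ equal parts, and move each division point to a nearest site. No point moves by more than $h$, so we obtain a walk in the graph. Its length is at most $(1+4h)t_{ij}+1\le t_{ij}+2$. In particular, the diameter is at most $\sqrt3D/4+2\le D$.

It follows that $E_{ij}\le4/d(i,j)^2\le4/\max(1,t_{ij})^2$. A ball of radius $\rho\ge1$ contains $O(n\rho^r/D^r)$ vertices. Summing over the powers of two $\rho\le D$ gives
\[
E(\vx)=O\Big(\frac{n^2}{D^r}\sum_\rho\rho^{r-2}\Big),
\]
which is the stated bound in both cases.
\end{proof}

These layouts have $E(\vx)\le4\sum_{i<j}d(i,j)^{-2}$, so they also show that Theorem~\ref{thm:five} is sharp up to the constants.

\section{Lower Bounds in Dimension at Most Five}\label{sec:five}

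We begin with two estimates for a single spring that do not depend on its rest length.

\begin{lemma}\label{lm:pair}
For every integer $d\ge1$ and real $t\ge0$,
\[
\Big|\frac td-1\Big|\ge\frac{\gap t}{1+t}
\qquad\text{and}\qquad
\Big|\frac td-1\Big|\ge\frac{|\sin\pi t|}{4t},
\]
where the last expression is extended to $t=0$ by continuity.
\end{lemma}

\begin{proof}
If $d\le1+t$, the first inequality follows from $|t-d|\ge\gap t$. If $d>1+t$, then $1-t/d\ge1/(1+t)$, which is enough.

If $t\ge d$, the second inequality follows from $|\sin\pi t|\le\pi(t-d)$. If $0<t<d$, write $t=k-v$ with $k=\lceil t\rceil\le d$ and $0\le v<1$. Since $\sin\pi v\le4v(1-v)$ and $t\ge k(1-v)$, we have $|\sin\pi t|/(4t)\le v/k\le1-t/d$.
\end{proof}

Next, we use positive definiteness to remove the oscillation from the second estimate.

\begin{lemma}\label{lm:riesz}
Every layout in dimension $r\le5$ satisfies
\[
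\sum_{i<j}\frac1{\max(1,t_{ij})^2}\le48\,E(\vx)+\pi^2n .
\]
\end{lemma}

\begin{proof}
We may take $r=5$. Let $\omega$ be uniform on the unit sphere of $\R^5$. For a vector $y$ of length $u$, the mean of $\cos(\omega\cdot y)$ is
\[
\psi(u)=\frac34\int_{-1}^1(1-z^2)\cos(uz)\,dz=\frac{3(\sin u-u\cos u)}{u^3}.
\]
Hence $\sum_{i,j}\psi(2\pi t_{ij})=\mathbb{E}\big|\sum_je^{2\pi\sqrt{-1}\,\omega\cdot\vx_j}\big|^2\ge0$, and so $\sum_{i<j}\psi(2\pi t_{ij})\ge-n/2$. Now define
\[
\kappa(t)=\frac1\pi\int_0^\pi\frac{\sin^2\lambda t}{t^2}\,d\lambda
=\frac1{2t^2}\Big(1-\frac{\sin2\pi t}{2\pi t}\Big)
=\frac{\sin^2\pi t}{t^2}-\frac{2\pi^2}3\,\psi(2\pi t).
\]
The last expression and Lemma~\ref{lm:pair} give
\[
\sum_{i<j}\kappa(t_{ij})\le16E(\vx)+\frac{\pi^2n}3 .
\]
For $t\ge1/2$, the middle expression is at least $(1-1/\pi)/(2t^2)\ge1/(3t^2)$. For $t\le1/2$, the bound $\sin\lambda t\ge2\lambda t/\pi$ in the integral gives $\kappa(t)\ge4/3$. In both cases $3\kappa(t)\ge\max(1,t)^{-2}$.
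\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
If $t_{ij}\le2d(i,j)$, then $d(i,j)^{-2}\le4\max(1,t_{ij})^{-2}$. Otherwise, $d(i,j)^{-2}\le1\le E_{ij}$. By Lemma~\ref{lm:riesz}, the sum over all pairs is at most $193E(\vx)+4\pi^2n$.
\end{proof}

\begin{proof}[Proof of the $\Theta$ bounds in Theorem~\ref{thm:main}]
The upper bounds are Lemma~\ref{lm:upper}. For $r\le5$, Theorem~\ref{thm:five} gives $200E(\vx)\ge\binom n2/D^2-40n$, which settles $r=3,4,5$.

Let $r=2$. We may assume $E(\vx)\le n^2/4$, so some vertex $i$ has $\sum_{j\ne i}E_{ij}\le n/2$. Any $j$ with $t_{ij}>2D$ has $E_{ij}>1$, so a disc of radius $2D$ contains at least $n/2$ vertices. For $1\le\rho\le D$, split this disc into $O(D^2/\rho^2)$ pieces of diameter at most $\rho$. By Cauchy-Schwarz, $\Omega(n^2\rho^2/D^2)$ ordered pairs, including diagonal ones, are within distance $\rho$. Weight this count by $\rho^{-2}$ and sum over the powers of two $\rho\le D$. A pair at distance $t$ receives total weight at most $\frac43\max(1,t)^{-2}$, so Lemma~\ref{lm:riesz} yields
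\[
\frac{n^2\log D}{D^2}=O\big(E(\vx)+n\big).
\]
The term $n$ is negligible when $n\ge D^6$.
\end{proof}

\begin{remark}
The Fourier transform of the sphere in $\R^r$ decays like $t^{-(r-1)/2}$. It can cancel an oscillation of amplitude $t^{-2}$ only if $r\le5$, which is why this proof stops there.
\end{remark}

\section{Lower Bounds in Every Dimension}

In this section, we reduce the remaining results to the following lemma.

\begin{lemma}[Proved in Appendix~\ref{app}]\label{lm:key}
Fix $r\ge1$ and $0<\epsilon\le1$. If $L$ is sufficiently large, then no Borel probability measure $\mu$ on $[0,L]^r$ satisfies both
\begin{enumerate}
\item[(i)] $\mu(Q)\le(\ell/L)^{1+\epsilon}$ for every cube $Q$ of side $\ell\ge1$, and
\item[(ii)] $\iint\gap{\|x-y\|}^2\,d\mu(x)\,d\mu(y)\le L^{-\epsilon}$.
\end{enumerate}
\end{lemma}

Condition (i) says that $\mu$ is more than one-dimensional. A proof must use more about the integers than their sparsity. Indeed, for $r\ge3$ and small $\epsilon$, a scaled lattice with $L^{1+\epsilon}$ points satisfies (i) up to a constant and has only $o(L)$ distinct distances, as in the examples of Falconer \cite{Falconer}. We use the fact that the integers are closed under addition.

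Here is an outline. We choose a nested family of sets $S_s$ of diameter about $L^s$, and points $a_1,\ldots,a_K$ at increasing distances from the innermost set. The pigeonhole principle gives small integers $u_j$, not all zero, such that
\[
g(x)=\sum_ju_j\|x-a_j\|
\]
is tiny on one of the inner sets. By (ii), most values of $g$ are close to integers, so $g$ cannot become large gradually as $s$ increases. A volume argument shows that, for suitable scales, it cannot become large suddenly either. Hence $g$ stays small until we reach the first point $a_i$ with $u_i\ne0$. It follows that $\|x-a_i\|$ nearly agrees with the absolute value of a smooth function on our set, which confines the set near $a_i$ to a cone. Since this happens for many choices of $a_i$, the set is essentially one-dimensional, contrary to (i).

\subsection{Removing the Dimension Hypothesis}
For arbitrary points, we obtain condition (i) by passing to a densest cube.

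\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Let $\mu$ give mass $1/n$ to each $\vx_i$. The left side of the theorem is $n^2\int F\,d\mu$, where
\[
F(x)=\int\frac{\gap{\|x-y\|}^2}{1+\|x-y\|}\,d\mu(y).
\]
Since $\epsilon$ is arbitrary and a small cube lies in a larger one, it suffices to show that $\int F\,d\mu\ge L^{-1-2\epsilon}$ for $0<\epsilon\le1$ and large $L$. Suppose not. Then the set $X$ of points with $F\le2L^{-1-2\epsilon}$ has $\mu(X)\ge1/2$. The integrand is at least $1/6$ when $\|x-y\|\le1/2$, so a subset of $X$ of diameter at most $1/2$ has measure at most $12L^{-1-2\epsilon}$.

Choose a closed cube $Q$, of side $\ell\ge1$, that maximizes $\mu(X\cap Q)/\ell^{1+\epsilon}$. A maximizer exists because $\mu$ has finite support. Comparing with the original cube, and splitting $Q$ into pieces of diameter at most $1/2$, we get
\[
\tfrac12(\ell/L)^{1+\epsilon}\le\mu(X\cap Q)=O(\ell^rL^{-1-2\epsilon}).
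\]
Thus $\ell^r=\Omega(L^\epsilon)$, so $\ell$ is large when $L$ is. Let $\nu$ be $\mu$ conditioned on $X\cap Q$. By maximality, $\nu$ satisfies (i) with $\ell$ in place of $L$. Also, for large $L$,
\[
\iint\gap{\|x-y\|}^2\,d\nu\,d\nu\le\frac{(1+\sqrt r\,\ell)\cdot2L^{-1-2\epsilon}}{\mu(X\cap Q)}=O(\ell^{-\epsilon}L^{-\epsilon})\le\ell^{-\epsilon}.
\]
This contradicts Lemma~\ref{lm:key}.
\end{proof}

\subsection{From Distances to Stress}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Tile $\R^r$ by half-open cubes of side $2L$. Let $n_Q$ be the number of vertices in the cube $Q$, and let $E_Q$ be the stress of the pairs inside $Q$. Lemma~\ref{lm:pair} gives $\gap{t_{ij}}^2/(1+t_{ij})\le(1+t_{ij})E_{ij}$, so by Theorem~\ref{thm:geo},
\[
n_Q^2=O\big(L^{1+\epsilon}(n_Q+LE_Q)\big).
\]
A pair with $t_{ij}\le2L$ lies in one cube or in two neighboring cubes, so there are at most $3^r\sum_Qn_Q^2$ such pairs. Every other pair with $d(i,j)\le L$ has $E_{ij}\ge1$, so there are at most $E(\vx)$ of those. This proves the second assertion.

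Now apply it with $\epsilon/2$. The pairs with $L/2<d(i,j)\le L$ contribute $O\big(L^{-\epsilon/2}(E(\vx)+n)\big)$ to $\sum d(i,j)^{-2-\epsilon}$. Summing over $L=1,2,4,\ldots$ proves the first assertion.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Taking $L=D$ in Theorem~\ref{thm:all} gives
\[
\binom n2\le CD^{1+\epsilon}n+CD^{2+\epsilon}E(\vx).
\]
If $n\ge D^{1+\gamma}$ and $0<\epsilon<\gamma$, the first term on the right is $o(n^2)$, so $E(\vx)=\Omega(n^2/D^{2+\epsilon})$. Here $\epsilon$ can be arbitrarily small. Lemma~\ref{lm:upper} gives the matching upper bound for $n\ge D^6$.
\end{proof}

\section{Conclusions}

In every fixed dimension $r\ge2$, the least stress of a large graph of diameter $D$ is governed by the cost of rounding its distances to integers. Two questions remain. First, we have not removed the factor $D^{o(1)}$ for $r\ge6$. We expect Theorem~\ref{thm:five} to hold in every dimension, with constants depending on $r$. Some dependence is necessary, since the complete graph has a stress-free layout in $\R^{n-1}$. Second, does $E_2(n,D)\,D^2/(n^2\log D)$ converge when first $n$ and then $D$ tend to infinity, and if so, to what?

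\appendix

\section{Near-Integer Distances: A Proof of Lemma~\ref{lm:key}}\label{app}

Suppose that measures $\mu$ satisfying (i) and (ii) exist for a sequence of values $L\to\infty$. We work along this sequence, and every assertion is made for sufficiently large $L$. A quantity is \emph{fixed} if it does not depend on $L$. Implied constants and $o(1)$ rates may depend on fixed quantities, but are uniform in all other choices. Put
\[
\eta=\frac\epsilon{20r},\qquad H=L^\eta .
\]

First, replace $\mu$ by its convolution with the uniform distribution on $[0,1/L]^r$. The new measure is supported in $B=[0,2L]^r$ and has density at most $L^r$. It is an average of translates of the old one, so it still satisfies (i). Distances change by $O(1/L)$, so the integral in (ii) is $O(L^{-\epsilon})$. By Markov's inequality, there is a Borel set $X\subset B$ with $\mu(X)\ge1/2$ such that
\begin{equation}\label{eq:pinned}
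\int\gap{\|x-a\|}^2\,d\mu(x)=O(L^{-\epsilon})\qquad\text{for all }a\in X.
\end{equation}

\subsubsection*{Stable sets.}
Let $\cP_m$ be the space of real polynomials on $\R^r$ of degree at most $m$, and set
\[
M=2\lceil\log\log L\rceil,\qquad N=\dim\cP_M=\binom{M+r}r,\qquad\Lambda=L^{1/M}=L^{o(1)}.
\]
The sets $S$ below are Borel subsets of $B$ with $\mu(S)>0$. They have positive Lebesgue measure, so $|P|_S=\sup_S|P|$ is a norm on $\cP_M$. Let $U_S$ be its unit ball, and define
\[
\Phi(S)=\log_L\frac{\vol U_B}{\vol U_S}.
\]
This quantity is monotone under inclusion. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that, for a convex body $B\subset\R^r$, a measurable subset $S$ of positive volume, and $P\in\cP_M$,
\[
|P|_B\le\big(4r\vol B/\vol S\big)^M|P|_S .
\]
If $\mu(S)\ge L^{-2}$, then $\vol S\ge L^{-r-2}$, and therefore
\begin{equation}\label{eq:range}
-(2r+3)MN\le\Phi(S)\le0 .
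\end{equation}

\begin{lemma}\label{lm:volume}
Let $S'\subset S$ and $\lambda\ge1$. If $|P|_S\ge\lambda|P|_{S'}$ for all $P$ in a subspace $W\subset\cP_M$, then
\[
\Phi(S)-\Phi(S')\ge(\dim W)\log_L\lambda-N\log_L(N+1).
\]
\end{lemma}

\begin{proof}
By Auerbach's lemma and the Hahn-Banach theorem, there is a projection $\Pi$ of $\cP_M$ onto $W$ with $|\Pi P|_S\le N|P|_S$. The map $\Theta=I+(\lambda-1)\Pi$ has determinant $\lambda^{\dim W}$, and
\[
|\Theta P|_{S'}\le|P|_{S'}+\lambda|\Pi P|_{S'}\le|P|_S+|\Pi P|_S\le(N+1)|P|_S .
\]
Thus $\Theta U_S\subset(N+1)U_{S'}$, and we compare volumes.
\end{proof}

Call $S$ \emph{stable} if every nonzero $P\in\cP_M$ satisfies $|P(x)|>|P|_S/\Lambda$ on more than half of $S$, as measured by $\mu$. On a stable set, the supremum norm is almost multiplicative. This allows the single number $\Phi$ to control the growth of polynomials of every fixed degree.

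\begin{lemma}\label{lm:stable}
Let $T=(4r+6)M^2N$.
\begin{enumerate}
\item[(a)] Every $S$ with $\mu(S)\ge1/L$ has a stable subset of measure at least $2^{-T}\mu(S)$.
\item[(b)] Fix $m\ge1$. If $S$ is stable, $S'\subset S$, and $P\in\cP_m$ is nonzero, then
\[
\log_L\frac{|P|_S}{|P|_{S'}}\le2^{r+2}\,m\,\frac{\Phi(S)-\Phi(S')}{MN}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $S$ is not stable, some nonzero $P$ satisfies $|P|\le|P|_S/\Lambda$ on at least half of $S$. Pass to that subset. By Lemma~\ref{lm:volume} with $W=\R P$, this lowers $\Phi$ by at least $1/M-N\log_L(N+1)\ge1/(2M)$. After $T+1$ such steps, we would have a set of measure at least $2^{-T-1}/L\ge L^{-2}$ that violates \eqref{eq:range}. So we reach a stable set within $T$ steps.

(b) Denote the left side by $y\ge0$. Let $k=\lfloor M/(2m)\rfloor\ge M/(4m)$ and $W=P^k\cP_{M/2}$. Then $W\subset\cP_M$ and $\dim W=\binom{M/2+r}r\ge2^{-r}N$. For nonzero $R\in\cP_{M/2}$, stability provides a point of $S$ where both $|P^k|>|P|_S^k/\Lambda$ and $|R|>|R|_S/\Lambda$. Hence
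\[
|P^kR|_S\ge\Lambda^{-2}|P|_S^k\,|R|_S\ge L^{ky-2/M}\,|P^kR|_{S'} .
\]
If $ky\ge2/M$, Lemma~\ref{lm:volume} gives
\[
2^{-r}N(ky-2/M)\le\Phi(S)-\Phi(S')+N\log_L(N+1),
\]
and otherwise this inequality is trivial. Solving for $y$ proves the claim.
\end{proof}

\subsubsection*{A chain of scales.}
Let $s_j=1-j\eta/M$ for $0\le j\le M$. Let $S^{(0)}$ be the stable subset of $X$ given by Lemma~\ref{lm:stable}(a). Given $S^{(j)}$, cut it by a grid of side $L^{s_{j+1}}$, keep a piece of largest measure, and let $S^{(j+1)}$ be the stable subset of that piece given by the same lemma. Then $\diam S^{(j)}\le2\sqrt r\,L^{s_j}$, and
\begin{equation}\label{eq:step}
\frac{\mu(S^{(j)})}{\mu(S^{(j+1)})}\le2^T\Big(2+\frac{\diam S^{(j)}}{L^{s_{j+1}}}\Big)^r=O\big(2^TL^{r\eta/M}\big).
\end{equation}
Since $MT$ is bounded by a power of $\log\log L$, a product of $M+1$ factors of size $O(2^T)$ is $L^{o(1)}$. By induction, every set in the construction has measure at least $L^{-r\eta-o(1)}\ge1/L$, so each use of Lemma~\ref{lm:stable}(a) is justified.

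For $s\in[1-\eta,1]$, let $S_s=S^{(j)}$, where $j$ is the least index with $s_j\le s$. Write $|f|_s=\sup_{S_s}|f|$ for any function $f$. The sets $S_s$ are stable, increase with $s$, and satisfy
\begin{equation}\label{eq:chain}
\diam S_s=O(L^s),\qquad\mu(S_s)\ge L^{-r\eta-o(1)} .
\end{equation}
By (i), they also have diameter at least $1$. Thus the three functions
\[
\frac{2^{r+2}\Phi(S_s)}{MN},\qquad\log_L\mu(S_s),\qquad\log_L\diam S_s
\]
are non-decreasing in $s$ and uniformly bounded. By Helly's selection theorem, we may pass to a subsequence along which they converge at every $s$. Call the limits $V(s)$, $w(s)$, and $\delta(s)$. For fixed $m$ and fixed $s\le s'$, Lemma~\ref{lm:stable}(b) now reads
\begin{equation}\label{eq:growth}
|P|_{s'}\le L^{m(V(s')-V(s))+o(1)}\,|P|_s\qquad\text{for all }P\in\cP_m .
\end{equation}
For $s\in(1-\eta,1)$, let $J(s)=V(s+)-V(s-)$ be the jump of $V$ at $s$.

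\begin{lemma}\label{lm:scales}
There is a fixed infinite sequence $\tau_0<\tau_1<\cdots$ in $(1-\eta,1)$ such that, for every $i$,
\[
\delta(\tau_i)=\tau_i\qquad\text{and}\qquad J(s)\le\eta(\tau_i-s)\quad\text{for all }s\in[\tau_0,\tau_i].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $w$ is $r$-Lipschitz. We have $w(1)=0$, while (i) gives $w(1-\eta)\le-\eta$. So $w$ has a positive derivative on a set $\Gamma\subset(1-\eta,1)$ of positive Lebesgue measure $|\Gamma|$.

We always have $\delta(\tau)\le\tau$. If $\delta(\tau)<s<\tau$, then every grid used between $S_\tau$ and $S_s$ has side greater than $\diam S_\tau$. The corresponding ratios in \eqref{eq:step} are at most $2^T3^r$, so $w(s)=w(\tau)$. This is impossible for $\tau\in\Gamma$, and hence $\delta(\tau)=\tau$ on $\Gamma$.

The jumps of $V$ are summable, so there is a finite set $Z$ with $\sum_{s\notin Z}J(s)<\eta|\Gamma|$. For each $s\notin Z$ with $J(s)>0$, delete the interval $[s,s+J(s)/\eta]$ from $\Gamma$. What remains has positive measure in some component of $(1-\eta,1)\setminus Z$. Any increasing sequence of remaining points in that component has the required properties.
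\end{proof}

\subsubsection*{The auxiliary function.}
Define the fixed integers
\[
m_0=\Big\lceil\frac2{\tau_1-\tau_0}\Big\rceil,\qquad N_0=\dim\cP_{m_0},\qquad K=\lceil4N_0/\eta\rceil .
\]
Choose a point $o\in S_{1-\eta}$. For $1\le j\le K$, apply the stability of $S_{\tau_j}$ to the polynomial $\|x-o\|^2$. Since $\delta(\tau_j)=\tau_j$, we obtain a set $A_j\subset S_{\tau_j}$ with
\begin{equation}\label{eq:anchors}
\mu(A_j)\ge L^{-r\eta-o(1)},\qquad\|a-o\|\ge L^{\tau_j-o(1)}\quad\text{for all }a\in A_j .
\end{equation}
Let $\cG_i$ be the family of all functions
\[
g(x)=\sum_{j=i}^Ku_j\|x-a_j\|,\qquad a_j\in A_j,\quad u_j\in\mathbb{Z},\quad|u_j|\le H,
\]
and let $\cG_{K+1}=\{0\}$.

Below scale $\tau_i$, the members of $\cG_i$ are close to polynomials. To see this, fix $s<\tau_i$ and put $m=\lceil2/(\tau_i-s)\rceil$. By homogeneity, the derivatives of $\|x-a_j\|$ of order $k$ are $O(\|x-a_j\|^{1-k})$. For $j\ge i$, we have $\|x-a_j\|\ge L^{\tau_i-o(1)}$ throughout the ball of radius $\diam S_s$ about $o$. So the Taylor polynomial of $\|x-a_j\|$ of degree $m$ at $o$ has error at most
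\[
L^{(m+1)s-m\tau_i+o(1)}\le L^{s-2+o(1)}\le1/L
\]
on $S_s$. Consequently, the degree $m$ Taylor polynomial $P$ of any $g\in\cG_i$ satisfies
\begin{equation}\label{eq:taylor}
|g-P|_s\le KH/L\le L^{-1/2}.
\end{equation}

\begin{lemma}\label{lm:siegel}
For every $(a_1,\ldots,a_K)\in A_1\times\cdots\times A_K$, there are integers $u_1,\ldots,u_K\in[-H,H]$, not all zero, such that $g(x)=\sum_ju_j\|x-a_j\|$ has $|g|_{\tau_0}\le L^{-1/2}$.
\end{lemma}

\begin{proof}
Let $P_j$ be the degree $m_0$ Taylor polynomial of $\|x-a_j\|$ at $o$, written in the variable $z=(x-o)/L^{\tau_0}$. Its $N_0$ coefficients are $O(L)$. There are at least $H^K\ge L^{4N_0}$ integer vectors $u\in[0,H]^K$. The coefficient vectors of the polynomials $\sum_ju_jP_j$ fall into $O((HL^2)^{N_0})=o(L^{4N_0})$ cubes of side $1/L$, so two of them share a cube. Subtracting gives a nonzero $u$ for which all coefficients of $\sum_ju_jP_j$ are at most $1/L$ in absolute value. Since $\|z\|=O(1)$ on $S_{\tau_0}$, \eqref{eq:taylor} gives $|g|_{\tau_0}=O(H/L)$.
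\end{proof}

\subsubsection*{Extrapolation.}
The next lemma is the only place where the integrality hypothesis \eqref{eq:pinned} is used.

\begin{lemma}\label{lm:extra}
Fix $i\in[K]$ and $s\in[\tau_0,\tau_i)$. Every $g\in\cG_i$ with $|g|_{\tau_0}\le L^{-1/2}$ has $|g|_s\le1$.
\end{lemma}

\begin{proof}
For each $s\in[\tau_0,\tau_i)$, define
\[
h(s)=\limsup_{L\to\infty}\ \sup_g\ \log_L\max\big(|g|_s,L^{-1/2}\big),
\]
where $g$ ranges over the members of $\cG_i$ with $|g|_{\tau_0}\le L^{-1/2}$. Then $h$ is non-decreasing, and $h(\tau_0)=-1/2<-4\eta$. We show that $h\le-4\eta$ on all of $[\tau_0,\tau_i)$, which proves the lemma.

First, $h$ takes no value in $(-4\eta,0)$. Suppose that $h(s)<0$, and let $g$ be as above. By \eqref{eq:pinned} and Markov's inequality, the points $x$ with $\gap{\|x-a_j\|}>L^{-\epsilon/4}$ for some $j$ have total measure $O(L^{-\epsilon/2})$. By \eqref{eq:chain}, this is less than $\mu(S_s)/2$. At every other point of $S_s$, the value $g(x)$ is within $KHL^{-\epsilon/4}\le KL^{-4\eta}$ of an integer. That integer is zero, because $|g|_s=o(1)$. Hence the polynomial $P$ of \eqref{eq:taylor} is $O(L^{-4\eta})$ on at least half of $S_s$. By stability, $|P|_s=O(\Lambda L^{-4\eta})$, and so $h(s)\le-4\eta$.

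Second, let $\tau_0\le s\le s'<\tau_i$. Apply \eqref{eq:taylor} at scale $s'$, which gives a polynomial of degree at most $3/(\tau_i-s')$, and then apply \eqref{eq:growth} to it. This yields
\begin{equation}\label{eq:h}
h(s')\le h(s)+\frac{3\big(V(s')-V(s)\big)}{\tau_i-s'} .
\end{equation}

Now let $s^*=\sup\{s:h(s)\le-4\eta\}$, and suppose that $s^*<\tau_i$. In \eqref{eq:h}, let $s'\downarrow s^*$ and $s\uparrow s^*$, taking $s=\tau_0$ instead if $s^*=\tau_0$. By Lemma~\ref{lm:scales},
\[
h(s^*+)\le-4\eta+\frac{3J(s^*)}{\tau_i-s^*}\le-\eta .
\]
So $h(s')<0$ for some $s'>s^*$. The first step then gives $h(s')\le-4\eta$, which contradicts the definition of $s^*$.
\end{proof}

\subsubsection*{Reaching the singularity.}
Taylor expansion of $\|x-a_i\|$ fails at scale $\tau_i$, but the square of this function is a polynomial. That lets us take the last step.

Call $a\in A_i$ an \emph{apex of $A_i$} if there is a vector $v_a$ with $\|v_a\|\le KH$ such that
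\begin{equation}\label{eq:cone}
\tfrac34\|b-a\|\le|v_a\cdot(b-a)|+2L^{1/2+\eta}
\end{equation}
for all $b\in A_i$ with $\|b-a\|\le L^{\tau_i}/(4KH)$.

\begin{lemma}\label{lm:apex}
For some $i\in[K]$, every point of $A_i$ is an apex of $A_i$.
\end{lemma}

\begin{proof}
Otherwise, choose for each $j$ a point $a_j\in A_j$ that is not an apex of $A_j$. Take $g$ from Lemma~\ref{lm:siegel}, let $i$ be the least index with $u_i\ne0$, and put $a=a_i$. Then $g(x)=u_i\|x-a\|+f(x)$ with $f\in\cG_{i+1}$. Consider
\[
R(x)=u_i^2\|x-a\|^2-f(x)^2=g(x)\big(u_i\|x-a\|-f(x)\big).
\]
Either $f=0$, or \eqref{eq:taylor} applies to $f$ at scale $\tau_i<\tau_{i+1}$. Since $f=O(HL)$ on $B$, the function $R$ is within $O(H^2)$ of a polynomial on $S_{\tau_i}$, whose degree is at most a fixed number $m$.

Lemma~\ref{lm:scales} gives $J(\tau_i)=0$, so we can fix $s\in[\tau_0,\tau_i)$ with $m(V(\tau_i)-V(s))\le\eta/2$. Lemma~\ref{lm:extra} gives $|R|_s=O(HL)$, and \eqref{eq:growth} then gives $|R|_{\tau_i}\le L^{1+2\eta}$. Put $F=f/u_i$. Using $|u_i|\ge1$, and $|p-q|\le|p^2-q^2|^{1/2}$ for $p,q\ge0$, we obtain
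\begin{equation}\label{eq:abs}
\big|\,\|x-a\|-|F(x)|\,\big|\le L^{1/2+\eta}\qquad\text{for all }x\in S_{\tau_i}.
\end{equation}

On the ball of radius $\diam S_{\tau_i}$ about $o$, we have $\|x-a_j\|\ge L^{\tau_i}$ for all $j>i$, by \eqref{eq:anchors}. On this ball, the gradient of $F$ therefore has norm at most $KH$, and its Hessian has operator norm at most $KHL^{-\tau_i}$. Let $v_a=\nabla F(a)$. For $b\in A_i$ with $\|b-a\|\le L^{\tau_i}/(4KH)$, Taylor's theorem gives
\[
|F(b)|\le|F(a)|+|v_a\cdot(b-a)|+\tfrac14\|b-a\| .
\]
Together with \eqref{eq:abs} at $x=a$ and at $x=b$, this is \eqref{eq:cone}. So $a$ is an apex of $A_i$, contrary to its choice.
\end{proof}

\subsubsection*{Completing the proof.}
Take $i$ from Lemma~\ref{lm:apex}. Since $\diam A_i=O(L^{\tau_i})$, we can split $A_i$ into $O(H^r)$ pieces of diameter at most $L^{\tau_i}/(4KH)$. Split each piece further into $O(H^r)$ classes, so that the vectors $v_a$ within a class differ by at most $1/4$. In each class, let $v$ be one of these vectors. By \eqref{eq:cone}, any two points $a,b$ of the class satisfy
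\[
\|b-a\|\le2\,|v\cdot(b-a)|+4L^{1/2+\eta}.
\]
The values $v\cdot a$ lie in an interval of length $O(HL)$, which we cut into $O(L^{1/2})$ intervals of length $L^{1/2+\eta}$. Altogether, $A_i$ is covered by $O(H^{2r}L^{1/2})$ cubes of side $6L^{1/2+\eta}$. By (i), and since $\epsilon/2=10r\eta$,
\[
\mu(A_i)=O\big(L^{2r\eta+1/2+(1+\epsilon)(\eta-1/2)}\big)=O\big(L^{(2r+2)\eta-\epsilon/2}\big)=O\big(L^{-6r\eta}\big).
\]
This contradicts the bound $\mu(A_i)\ge L^{-r\eta-o(1)}$ in \eqref{eq:anchors}, and proves Lemma~\ref{lm:key}. \qed

\end{document}
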